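# Simultaneous Learning in Quantum Common-Interest Games and the Baum–Eagon Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Baum–Eagon inequality, the players of a classical common-interest game can all apply the linear multiplicative weights update at once, with any step-size, and their utility will not decrease. The quantum version of this update has been analyzed only for players who take turns. We ask what happens when they move together, and find that the answer depends on the entanglement of the game operator. The inequality holds for separable operators, but in an entangled two-qubit game one round can destroy almost all of the utility. Moreover, a bipartite operator is separable if and only if it preserves the inequality under parallel composition of games. Despite this failure, two players always approach the set of fixed points, because a certain operator norm increases in place of the utility. From three players on, there are open sets of games with periodic orbits, and from four players on these orbits can be attracting.

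## 1 Introduction

Learning dynamics are attractive as decentralized algorithms because they require little coordination. A standard example is the linear multiplicative weights update in common-interest games (CIGs). Its users need not agree on an order of play or tune the step-size to the payoffs: the Baum–Eagon inequality [2] shows that a simultaneous update improves the common utility, and the classical convergence theory rests on this fact [3].

Lin, Piliouras, Sim and Varvitsiotis [1] introduced quantum CIGs, in which strategies are density matrices and the utility is the expectation of a game operator $R$ in their product. They extended the update to this setting as the Linear Matrix Multiplicative Weights Update (lin-MMWU), whose infinite step-size limit is the Matrix Baum–Eagon update, and applied it to the Best Separable State (BSS) problem. Their players update in turn, so monotonicity follows from the Cauchy–Schwarz inequality for one player at a time. This leaves a basic question:

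*Does the Matrix Baum–Eagon update satisfy the Baum–Eagon inequality? If not, can quantum players still learn without taking turns?*

**Contributions.** Section 2 gives the background. In Section 3 we show that the inequality holds for separable game operators and fails by an arbitrarily large factor for entangled ones. We then prove that its validity under parallel composition characterizes separability (Theorem 3.4).

In Section 4 we construct a Lyapunov function for all two-player games, entangled or not (Theorem 4.1). It shows that limit points are fixed points and that every loss of utility is eventually recovered. It also gives an essentially tight approximation guarantee for the BSS problem. In Section 5 we show that convergence fails with more players (Theorem 5.2). All examples are established analytically.

## 2 Background and Related Work

### 2.1 Learning in classical common-interest games

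In a classical CIG with positive payoffs, the Baum–Eagon update multiplies the probability of each action by its expected payoff and renormalizes. That this increases the utility when all players move at once is a special case of [2]. For two players it goes back to inequalities from population genetics [4, 5]. The Lyapunov argument of Losert and Akin [6] then shows that limit points are fixed points.

### 2.2 Learning in quantum games

Most work on learning in quantum games concerns exponential or regularized dynamics [7, 8]. For the linear update, [1, Section 5.2] proves that *alternating* play increases the utility and has only fixed points as limit points. The simulations there show that these need not be Nash equilibria.

The closest monotonicity result we know is due to Murk, Tan, Müller and Šafránek [9, Theorem 4]. They prove that the same update, viewed as a Petz recovery map, increases the likelihood in quantum state tomography. Our Theorem 3.1 follows from their result and the usual expectation-maximization argument [10]. We include a short direct proof, but our contribution lies in the entangled case.

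Theorem 3.4 is modeled on the activation theorem of Masanes, Liang and Doherty for the CHSH inequality [11]. We borrow their convex separation argument and their choice of filters. Their analysis of Bell-diagonal maps is replaced here by an argument about operator Schmidt rank.

| Game operator | Utility always increases | Limit points are always fixed points |
|---|---|---|
| Separable, any number of players | Yes | Yes |
| Arbitrary, two players | No | Yes |
| Arbitrary, three or more players | No | No |

*Table 1: Simultaneous lin-MMWU, for any fixed step-size.*

### 2.3 Quantum preliminaries

We write $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$, with $\|X\|$ the Frobenius norm and $\|X\|_1$ the trace norm. An $N$-player quantum CIG has utility $u(\rho_1,\dots,\rho_N)=\langle R,\bigotimes_i\rho_i\rangle$, where $R\succeq0$. We extend $u$ multilinearly to unnormalized matrices. Wherever $u>0$, the *simultaneous Matrix Baum–Eagon update* is

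$$\rho_i^+=\frac{\rho_i^{1/2}\,(\nabla_iu)\,\rho_i^{1/2}}{u},\qquad i=1,\dots,N,\tag{sim-BE}$$

with all gradients evaluated at the current profile. Equivalently, $\rho_i^+$ is the $i$-th marginal of $(\bigotimes_j\rho_j^{1/2})R(\bigotimes_j\rho_j^{1/2})/u$. Scaling $R$ does not change the update.

Simultaneous lin-MMWU with step-size $\eta\in(0,\infty]$ is exactly sim-BE for the operator $\eta^{-1}I+R$. Adding $\eta^{-1}I$ shifts the utility by a constant and preserves separability, so Theorems 3.1 and 4.2 apply to every step-size.

For two players with registers $\mathcal A,\mathcal B$, we write $u(\rho,\sigma)=\langle\rho,\Phi(\sigma)\rangle$, where $\Phi$ is a positive map. The gradients are $\Phi(\sigma)$ and $\Phi^\dagger(\rho)$.

An operator is *separable* if it is a sum of tensor products of positive semidefinite (PSD) matrices, one factor per player. A bipartite Hermitian matrix is *block-positive* if its quadratic form is nonnegative on product vectors. Its *operator Schmidt rank* is the least number of terms in an expansion $\sum_kX_k\otimes Y_k$. We use three standard facts:

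- Nonzero block-positive matrices have positive trace, and those of trace one form a compact set.
- Operator Schmidt rank is multiplicative under tensor products.
- A block-positive matrix of operator Schmidt rank one is a product of PSD matrices.

## 3 The Baum–Eagon Inequality and Separability

In this section we relate the monotonicity of sim-BE to the separability of the game operator.

### 3.1 Separable and entangled games

Classical games have diagonal, and hence separable, game operators. Separability is enough for the classical inequality to carry over.

**Theorem 3.1.** *If $R$ is separable, then sim-BE strictly increases the utility except at fixed points, for any number of players.*

*Proof.* Write $R=\sum_s\bigotimes_iE_{is}$ with $E_{is}\succeq0$, and let $p_{is}=\langle E_{is},\rho_i\rangle$. If $p_{is}=0$, then $E_{is}\rho_i^{1/2}=0$, and term $s$ affects neither the update nor the two utilities. Discard such terms. The numbers $\pi_s=\prod_ip_{is}/u$ are then positive and sum to one.

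Fix a player and drop the index $i$. Put $a=\rho^{1/2}$, $w_s=\pi_s/p_s$ and $G_{st}=\operatorname{Tr}(aE_saE_t)\ge0$. Then $\rho^+=\sum_sw_s\,aE_sa$ and $p_s^+=\sum_tG_{st}w_t>0$. Let
$$q_s=p_s/p_s^+,\qquad X=\sum_sw_sq_sE_s,\qquad Q=\sum_s\pi_sq_s=\langle\rho,X\rangle.$$
By Cauchy–Schwarz and $2q_sq_t\le q_s^2+q_t^2$,
$$Q^2=\langle a,a^{1/2}Xa^{1/2}\rangle^2\le\sum_{s,t}w_sw_tG_{st}q_sq_t\le\sum_sw_sp_s^+q_s^2=Q.$$
Thus $\sum_s\pi_sq_{is}\le1$ for every player $i$. Jensen's inequality now gives
$$\log\frac{u^+}{u}=\log\sum_s\pi_s\prod_iq_{is}^{-1}\ge\sum_{i,s}\pi_s\log q_{is}^{-1}\ge\sum_{i,s}\pi_s(1-q_{is})\ge0.$$
Equality forces every $q_{is}=1$. Cauchy–Schwarz is then tight, so $a^{1/2}Xa^{1/2}=a$ and $\rho^+=aXa=\rho$. ∎

For separable $R\succ0$, it follows from [1, Appendix C] that limit points are fixed points. Without separability, not even an approximate form of the inequality holds.

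**Proposition 3.2.** *There are two-qubit games and interior profiles for which $u^+/u$ is arbitrarily small.*

*Proof.* For $\delta>0$, let
$$C=\begin{pmatrix}1&0\\0&-\delta^{-2}\end{pmatrix},\qquad a=\begin{pmatrix}2&\delta\\\delta&5\delta^2\end{pmatrix}\succ0.$$
Take $R=rr^\dagger$ with $r=\sum_{j,k}C_{jk}\,e_j\otimes e_k$, and $\rho=\sigma=a^2/\|a\|^2$. For real symmetric $X$, the vector $(X\otimes X)r$ has coefficient matrix $XCX$. Hence $u(X^2,X^2)=\|XCX\|^2$ and $\rho^+=\sigma^+=\Omega^2/\|\Omega\|^2$, where
$$\Omega=aCa=\begin{pmatrix}3&-3\delta\\-3\delta&-24\delta^2\end{pmatrix},\qquad \Omega C\Omega=\begin{pmatrix}0&-81\delta\\-81\delta&-567\delta^2\end{pmatrix}.$$
Therefore
$$\frac{u^+}{u}=\frac{\|\Omega C\Omega\|^2\,\|a\|^4}{\|\Omega\|^6}=288\,\delta^2+O(\delta^4).\qquad∎$$

By continuity, the same happens for any fixed step-size in the positive definite game $k(R+tI)$, with $t$ small and $k$ large.

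### 3.2 A characterization of separability

Call a bipartite $R\succeq0$ *monotone* if $u^+\ge u$ at every profile with $u>0$. By homogeneity, this means that
$$u\big(a\Phi(b^2)a,\ b\Phi^\dagger(a^2)b\big)\operatorname{Tr}(a^2)\operatorname{Tr}(b^2)\ge u(a^2,b^2)^3\qquad\text{for all }a,b\succeq0.\tag{1}$$
A *padding* $R\oplus0$ extends $R$ by zero to $(\mathcal A\oplus\mathbb C^k)\otimes(\mathcal B\oplus\mathbb C^k)$, giving each player extra actions that pay nothing. Call $R$ *stably monotone* if all of its paddings are monotone.

Equivalently, all *filterings* $R_{F,G}=(F\otimes G)^\dagger R(F\otimes G)$ are monotone, where $F,G$ are arbitrary rectangular matrices. Indeed, paddings are filterings. Conversely, filtering by isometries $V,V'$ preserves monotonicity, as one sees by substituting $VaV^\dagger$ and $V'bV'^\dagger$ in (1). After scaling, any $F$ is the top block of the isometry $\binom{F}{(I-F^\dagger F)^{1/2}}$. So, up to scale, every filtering is an isometric filtering of a padding.

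Although (1) is nonlinear in $R$, stable monotonicity is described by linear inequalities. Call a triple $(\rho,\rho',\alpha)$ of PSD matrices, of any trace, *admissible* if
$$\operatorname{Tr}(Z\rho'Z\alpha)\ge\operatorname{Tr}(Z\rho Z\rho)\qquad\text{for all }Z\succeq0.$$
Admissibility is preserved when $X\mapsto FXF^\dagger$ is applied to all three matrices. Taking $Z=xx^\dagger$ gives
$$(x^\dagger\rho'x)(x^\dagger\alpha x)\ge(x^\dagger\rho x)^2.\tag{2}$$
A *witness* is a matrix
$$W=\rho'\otimes\sigma'+\alpha\otimes\sigma+\rho\otimes\beta-3\,\rho\otimes\sigma,$$
where $(\rho,\rho',\alpha)$ and $(\sigma,\sigma',\beta)$ are admissible. Witnesses have operator Schmidt rank at most three. By (2) and the AM–GM inequality, they are block-positive.

**Lemma 3.3.** *An operator $R\succeq0$ is stably monotone if and only if $\langle R,W\rangle\ge0$ for every witness $W$.*

*Proof.* (⇐) The hypothesis passes to filterings of $R$ and to $R+tI$ for $t>0$. By continuity of (1) and scaling, it therefore suffices to show $u^+\ge1$ when $R,\rho,\sigma\succ0$ and $u(\rho,\sigma)=1$.

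Let $a=\rho^{1/2}$ and $A=\Phi(\sigma)$, so that $\rho^+=aAa$. By the Wigner–Yanase theorem [12], the function
$$g(X)=\operatorname{Tr}(X^{1/2}A^{-1}X^{1/2}A^{-1})$$
is concave on PSD matrices. It is also nonnegative and homogeneous of degree one. Its gradient $H$ at $X_0=(A^{1/2}aA^{1/2})^2$ thus satisfies $\langle H,X\rangle\ge g(X)$ for all $X\succeq0$, with equality at $X_0$. In particular $H\succeq0$.

Set $\alpha=aA^{1/2}HA^{1/2}a$. For $Z\succeq0$ and $Y=aZa$,
$$\operatorname{Tr}(Z\rho^+Z\alpha)=\big\langle H,(A^{1/2}YA^{1/2})^2\big\rangle\ge\operatorname{Tr}(Y^2)=\operatorname{Tr}(Z\rho Z\rho).$$
Equality holds at $Z=a^{-1}$, where it reads $\langle A,\alpha\rangle=1$. Doing the same for Bob, we obtain
$$(\rho,\rho^+,\alpha)\text{ and }(\sigma,\sigma^+,\beta)\text{ admissible},\qquad u(\alpha,\sigma)=u(\rho,\beta)=1.\tag{3}$$
The corresponding witness gives $0\le\langle R,W\rangle=u^+-1$.

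(⇒) Compressing all matrices to the supports of the marginals of $R$ leaves $\langle R,W\rangle$ unchanged. So we may assume that $\Phi$ and $\Phi^\dagger$ preserve positive definiteness. We may also assume that both triples are positive definite, since $(\rho+t^3I,\rho'+tI,\alpha+tI)$ is admissible for small $t>0$.

Let $Z\succ0$ solve $Z\rho'Z=\Phi(\sigma)$, and put $a=\rho^{1/2}Z\rho^{1/2}$ and $F=\rho^{1/2}a^{-1}$. Then
$$Fa^2F^\dagger=\rho,\qquad FaF^\dagger=Z^{-1},\qquad \operatorname{Tr}(a^2)=\operatorname{Tr}(Z\rho Z\rho)\le u(\alpha,\sigma).$$
Define $b$ and $G$ likewise for Bob. The game $R_{F,G}$ has utility $u(FXF^\dagger,GYG^\dagger)$, and Alice's gradient against $b^2$ is $\tilde A=F^\dagger\Phi(\sigma)F$. Hence $Fa\tilde AaF^\dagger=\rho'$, and similarly for Bob. Inequality (1) for $R_{F,G}$ therefore yields
$$u(\rho',\sigma')\,u(\alpha,\sigma)\,u(\rho,\beta)\ge u(\rho,\sigma)^3.$$
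By AM–GM, $\langle R,W\rangle\ge0$. ∎

The *parallel composition* $R\otimes S$ of two games is the game in which each player holds their registers from both and may play any joint state on them.

**Theorem 3.4.** *A bipartite operator $R\succeq0$ is separable if and only if $R\otimes S$ is monotone for every stably monotone $S\succ0$.*

*Proof.* (⇒) If $R=\sum_sx_sx_s^\dagger\otimes y_sy_s^\dagger$, then $R\otimes S$ is a sum of filterings of $S$. It is stably monotone by Lemma 3.3.

(⇐) For each pair of registers, let $\mathcal G$ consist of the PSD matrices and all limits of witnesses, and let $\mathcal W$ be the set of finite sums of elements of $\mathcal G$. The sets $\mathcal G$ are closed, consist of block-positive matrices, and are preserved by filtering. Hence $\mathcal W$ is a closed convex cone with a compact base. By Lemma 3.3, its dual is the cone of stably monotone operators.

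By Proposition 3.2, the two-qubit cone $\mathcal W$ is larger than the PSD cone. It therefore has an extreme ray spanned by a matrix $W_0$ that is not PSD. Being block-positive, $W_0$ has operator Schmidt rank at least two.

*Claim: if $R^\top\otimes W_0\in\mathcal W$, then $R$ is separable.*

Write $R^\top\otimes W_0=\sum_kW_k$ with $W_k\in\mathcal G$. Contract the registers of $R$ on both sides with a product vector $x\otimes y$. This is a filtering, so it turns the $W_k$ into two-qubit elements of $\mathcal G$. Their sum is a nonnegative multiple of $W_0$, and by extremality so is each of them. Since the matrices $xx^\dagger\otimes yy^\dagger$ span all Hermitian matrices, we get $W_k=M_k\otimes W_0$ with $M_k$ block-positive.

If $M_k\neq0$, then $W_k$ is not PSD, so its operator Schmidt rank is at most three. By multiplicativity, $M_k$ has operator Schmidt rank one, and is therefore a product of PSD matrices. Thus $R^\top=\sum_kM_k$ is separable, which proves the claim.

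Now let $R$ be entangled. By the claim and convex separation, some stably monotone $S$ satisfies $\langle S,R^\top\otimes W_0\rangle<0$. Define $F:\mathbb C^2\to\mathcal A\otimes\mathcal A\otimes\mathbb C^2$ by $Fv=\sum_je_j\otimes e_j\otimes v$, and $G$ likewise for Bob. Then
$$\big\langle(R\otimes S)_{F,G},W_0\big\rangle=\langle S,R^\top\otimes W_0\rangle<0,$$
so some padding of $R\otimes S$ is not monotone. That padding is an isometric filtering of $R\otimes(S\oplus0)$ for a large enough padding of $S$. Hence $R\otimes(S\oplus0)$ is not monotone. This remains true when $S\oplus0$ is replaced by $(S\oplus0)+tI$ for small $t>0$, and the latter operator is positive definite and stably monotone. ∎

The auxiliary game cannot be omitted from Theorem 3.4, and large losses require more than entanglement.

**Proposition 3.5.**

1. *Some entangled two-qubit operators are stably monotone.*
2. *If $R\succeq0$ has positive partial transpose (PPT), then $u^+\ge\frac{16}{27}u$.*

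*Proof.* (1) Let $\Sigma$ be the swap operator. Averaging over unit vectors $x\in\mathbb C^2$ gives
$$S_0:=2I-\Sigma=6\int xx^\dagger\otimes(I-xx^\dagger)\,dx.$$
Thus $\langle S_0,W\rangle\ge0$ for $W\in\mathcal G$. If equality holds, the quadratic form of $W$ vanishes on every $x\otimes x^\perp$, so the positive map $\Psi$ associated with $W$ satisfies $\Psi(xx^\dagger)=c(x)xx^\dagger$. Then $\Psi(I)=\Psi(xx^\dagger)+\Psi(I-xx^\dagger)$ commutes with every $xx^\dagger$. Hence $c$ is constant and $W=c\Sigma$.

Since $\Sigma$ is not PSD and has operator Schmidt rank four, $W=0$. By compactness, $S_0$ lies in the interior of the dual of $\mathcal W$. For small $t>0$, the operator $S_0-tI$ is therefore stably monotone, although its partial transpose has eigenvalue $-t$.

(2) As before, assume $R,\rho,\sigma\succ0$ and $u=1$, and take $\alpha,\beta$ from (3). By (2), $K:=\frac34\rho^++\frac13\alpha\succeq\rho$. Hence
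$$E=K^{-1/2}\rho K^{-1/2},\qquad E'=\tfrac34K^{-1/2}\rho^+K^{-1/2}$$
lie between $0$ and $I$. Define $L,D,D'$ likewise for Bob. PPT states satisfy the CHSH inequality [13], which in terms of effects reads
$$\langle E\otimes D\rangle\le\langle E'\otimes D'\rangle+\langle(I-E')\otimes D\rangle+\langle E\otimes(I-D')\rangle.$$
Applied to the PPT operator $R_{K^{1/2},L^{1/2}}$, it gives $1\le\frac9{16}u^++\frac13+\frac13$. ∎

The proof shows that losing more than $11/27$ of the utility in one round certifies a Bell violation by a filtering of the game operator.

## 4 Learning in Two-Player Games

In this section we show that two players learn even when the utility is not monotone. Throughout, $R\succ0$ is arbitrary. Let $\Gamma_X(Y)=XYX$, and define the *spectral utility*
$$\mu(\rho,\sigma)=\big\|\Gamma_{\rho^{1/4}}\circ\Phi\circ\Gamma_{\sigma^{1/4}}\big\|_{\rm op},$$
where the operator norm is induced by the Frobenius norm on Hermitian matrices. For a classical game with payoff matrix $A$ and diagonal strategies $x,y$, this is the largest singular value of $(\sqrt{x_i}A_{ij}\sqrt{y_j})_{ij}$.

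**Theorem 4.1.** *Let $\Delta=\max\{\|\rho^+-\rho\|_1,\|\sigma^+-\sigma\|_1\}$. Under sim-BE,*
$$\frac{\mu(\rho^+,\sigma^+)}{\mu(\rho,\sigma)}\ \ge\ \frac{\mu(\rho,\sigma)}{u(\rho,\sigma)}\ \ge\ \sqrt{1+\Delta^2}.$$

*Proof.* By continuity and scaling, assume $\rho,\sigma\succ0$ and $u(\rho,\sigma)=1$. Then $\rho^+,\sigma^+\succ0$. Let $P=\Gamma_{\rho^{1/2}}$ and $Q=\Gamma_{\sigma^{1/2}}$, and define $P_+,Q_+$ in the same way from $\rho^+,\sigma^+$. These operators are self-adjoint and positive definite, and all of their real powers are positive maps. Put
$$K=P^{1/2}\Phi Q^{1/2},\qquad K_+=P_+^{1/2}\Phi Q_+^{1/2},$$
whose norms are the two spectral utilities.

*Second inequality.* The matrix $\sigma^{1/2}$ has unit norm, and
$$K(\sigma^{1/2})=\rho^{1/2}+E,\qquad E=\rho^{1/4}(\Phi(\sigma)-I)\rho^{1/4}.$$
Since $\langle\rho^{1/2},E\rangle=0$, we have $\mu^2\ge1+\|E\|^2$. By Hölder's inequality, $\|\rho^+-\rho\|_1=\|\rho^{1/4}E\rho^{1/4}\|_1\le\|E\|$. The argument for Bob uses $K^\dagger$.

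*First inequality.* Consider the positive map
$$M=P_+^{-1/2}\,P\,\Phi\,Q\,Q_+^{-1/2},$$
an analogue of the degree-normalized adjacency matrix of a bipartite graph. The update rule says that $P\Phi Q(I)=\rho^+$ and $Q\Phi^\dagger P(I)=\sigma^+$. Consequently
$$M\big((\sigma^+)^{1/2}\big)=(\rho^+)^{1/2},\qquad M^\dagger\big((\rho^+)^{1/2}\big)=(\sigma^+)^{1/2}.$$
So the positive map $M^\dagger M$ fixes the positive definite matrix $Y_0=(\sigma^+)^{1/2}$. Every Hermitian matrix lies between $-cY_0$ and $cY_0$ for some $c$, so the powers of $M^\dagger M$ are bounded. Hence $\|M\|_{\rm op}\le1$.

On the other hand,
$$K_+M^\dagger=P_+^{1/2}\,(\Phi Q\Phi^\dagger P)\,P_+^{-1/2}\qquad\text{and}\qquad KK^\dagger=P^{1/2}\,(\Phi Q\Phi^\dagger P)\,P^{-1/2}$$
are similar. Thus $\|K\|_{\rm op}^2$ is an eigenvalue of $K_+M^\dagger$, and
$$\|K\|_{\rm op}^2\le\|K_+\|_{\rm op}\|M\|_{\rm op}\le\|K_+\|_{\rm op}.\qquad∎$$

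A round that destroys utility makes $\mu/u$ large, and so forces a large gain in $\mu$ in the next round. Since $\mu$ is bounded, this cannot happen often.

**Theorem 4.2.** *Every trajectory of sim-BE in a two-player quantum CIG has the following properties.*

1. *The spectral utility strictly increases, except at fixed points.*
2. *The utility converges to a limit $u_\infty$, and $u_\infty\ge\mu_t\ge u_t$ for all $t$.*
3. *The $\omega$-limit set is compact and connected, and consists of fixed points.*
4. *At most $\log_2(u_\infty/\mu_0)$ rounds satisfy $u_t\le\frac12\max_{s\le t}u_s$, and*
$$\sum_{t\ge0}\log(1+\Delta_t^2)\le2\log(u_\infty/\mu_0).$$

*Proof.* Property 1 is immediate from Theorem 4.1. Since $\mu$ is continuous on a compact set, $\mu_t$ increases to a finite limit $\mu_\infty$. Telescoping gives
$$\prod_t\sqrt{1+\Delta_t^2}\le\prod_t\frac{\mu_t}{u_t}\le\frac{\mu_\infty}{\mu_0},$$
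and all factors are at least one. Hence $\mu_t/u_t\to1$, which proves Property 2 with $u_\infty=\mu_\infty$. Property 4 follows from the same display and $\mu_t\ge\max_{s\le t}u_s$.

Finally, $\Delta_t\to0$. A bounded sequence with vanishing steps has a compact connected limit set, and its points are fixed because the update is continuous. ∎

As with the alternating result in [1], we do not claim convergence to a single point or to a Nash equilibrium. The spectral utility does, however, bound the quality of the limit. Let $\mathrm{OPT}=\max_{\rho,\sigma}u(\rho,\sigma)$ be the BSS value, with $n=\dim\mathcal A$ and $m=\dim\mathcal B$.

**Corollary 4.3.** *From the uniform initialization, sim-BE attains $u_\infty\ge\mathrm{OPT}/\sqrt{nm}$.*

*Proof.* We have $\mu_0=\|\Phi\|_{\rm op}/\sqrt{nm}$. Density matrices have Frobenius norm at most one, so $\|\Phi\|_{\rm op}\ge\mathrm{OPT}$. ∎

**Remark (Tightness).** Consider the classical game that pays $1$ if both players choose their first action, $\theta\le1$ if neither does, and $0$ otherwise. The odds $X,Y$ of the first actions evolve by $X^+=Y^+=XY/\theta$. If $\theta^2>1/((n-1)(m-1))$, they tend to zero from the uniform initialization, so $u_\infty=\theta\cdot\mathrm{OPT}$. Since $X=Y=0$ is attracting, the odds still vanish when a small constant is added to make the payoffs positive.

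## 5 Cycles with Three or More Players

In this section we show that Theorem 4.2 does not extend beyond two players. Near a pure product state, sim-BE behaves like gradient ascent with step-sizes set by the players' small eigenvalues. Entanglement lets us make these steps overshoot.

Each player holds a qubit with basis $e_0,e_1$. For $\epsilon>0$, we parametrize the interior states by $(x_i,z_i)\in\mathbb C\times(0,\infty)$ through
$$\rho_i^{1/2}\propto a_i=\xi_i\xi_i^\dagger+\epsilon^3z_i\,e_1e_1^\dagger,\qquad \xi_i=e_0+\epsilon^2x_ie_1.$$
For $S\subseteq\{1,\dots,N\}$, let $e_S$ be the product vector with $e_1$ in the positions of $S$ and $e_0$ elsewhere. For a real multi-affine polynomial $p=\sum_Sp_Sx^S$, put $r[p]=\sum_Sp_S\epsilon^{-2|S|}e_S$. Given two such polynomials $f$ and $g$, define
$$R_\epsilon=r[1+\epsilon f]\,r[1+\epsilon f]^\dagger+r[\epsilon^2g]\,r[\epsilon^2g]^\dagger.$$

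**Lemma 5.1.** *Let $\Lambda_i=\sum_{j\ne i}z_j^2|\partial_i\partial_jf(\bar x)|^2+|\partial_ig(\bar x)|^2$. Wherever all $\Lambda_i>0$, the update sim-BE for $R_\epsilon$ extends to $\epsilon=0$ as a smooth function of $(\epsilon,x,z)$. At $\epsilon=0$ it is*
$$x_i^+=x_i+z_i\,\partial_if(\bar x),\qquad z_i^+=z_i\sqrt{\Lambda_i}.\tag{4}$$

*Proof.* We have $a_ie_0=\xi_i$ and $\epsilon^{-2}a_ie_1=\bar x_i\xi_i+\epsilon z_ie_1$. Therefore
$$\Big(\bigotimes_ja_j\Big)r[p]=\sum_S\epsilon^{|S|}z^S\,\partial_Sp(\bar x)\,\zeta_S,$$
where $\zeta_S$ has $e_1$ in the positions of $S$ and $\xi_j$ in each other position $j$.

Let $\psi$ be the direct sum of these vectors for $p=1+\epsilon f$ and $p=\epsilon^2g$. Then $\rho_i^+$ is proportional to the marginal $\omega$ of $\psi\psi^\dagger$ on qubit $i$. Write $\psi=\xi_i\otimes U+e_1\otimes V$. With $\zeta_S$ now taken on the other qubits, and all polynomials evaluated at $\bar x$,
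$$U=(1+\epsilon f)(\zeta_\emptyset\oplus0)+O(\epsilon^2),$$
$$V=\epsilon^2z_i\Big[\partial_if\,(\zeta_\emptyset\oplus0)+\epsilon\Big(\sum_{j\ne i}z_j\,\partial_i\partial_jf\,\zeta_{\{j\}}\ \oplus\ \partial_ig\,\zeta_\emptyset\Big)+O(\epsilon^2)\Big].$$
The $\zeta_S$ are orthonormal at $\epsilon=0$. It follows that
$$\omega_{00}=1+O(\epsilon),\qquad \omega_{10}=\epsilon^2\big(x_i+z_i\partial_if+O(\epsilon)\big),\qquad\omega_{11}=O(\epsilon^4),$$
$$\det\omega=\|U\wedge V\|^2=\epsilon^6z_i^2\big(\Lambda_i+O(\epsilon)\big),$$
where every error term is a polynomial in $\epsilon,x,\bar x,z$.

Let $d=\sqrt{\det\omega}$. By Cayley–Hamilton, $\omega^{1/2}\propto\omega+dI$. The new coordinates are therefore
$$x_i^+=\frac{\epsilon^{-2}\,\omega_{10}}{\omega_{00}+d},\qquad z_i^+=\frac{\epsilon^{-3}\,d\,(\operatorname{Tr}\omega+2d)}{(\omega_{00}+d)^2},$$
and the claim follows. ∎

**Theorem 5.2.** *For every $N\ge3$ and every step-size $\eta\in(0,\infty]$, there is a nonempty open set of positive definite $N$-qubit game operators for which simultaneous lin-MMWU has an interior orbit of period two. For $N\ge4$, the orbit can be taken to be asymptotically stable.*

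*Proof.* **The linearization.** Let $\phi,\gamma$ be real univariate polynomials of degree at most $N-1$. Using elementary symmetric polynomials, choose symmetric multi-affine $f,g$ with $\partial_if(x,\dots,x)=\phi(x)$ and $\partial_ig(x,\dots,x)=\gamma(x)$. When all players have the same real coordinates $(x,z)$, the map (4) becomes
$$x^+=x+z\phi(x),\qquad z^+=z\sqrt\Lambda,\qquad \Lambda=\frac{z^2\phi'(x)^2}{N-1}+\gamma(x)^2.$$

Linearize the full map (4) at such a point, in the coordinates $(\operatorname{Re}x_i,\log z_i,\operatorname{Im}x_i)$. Each player responds to their own perturbation and to the sum of the others' perturbations. The operation of summing over the other players has eigenvalues $\kappa\in\{N-1,-1\}$. On the corresponding eigenspaces, the Jacobian acts by the blocks
$$J=\begin{pmatrix}1+\kappa h&z\phi\\ \kappa c&1+\kappa h^2/\Lambda\end{pmatrix}\oplus(1-\kappa h),\qquad h=\frac{z\phi'}{N-1},\quad c=\frac{\partial_x\Lambda}{2(N-1)\Lambda}.$$
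We write $J_0,J_1$ for these blocks at the two points of an orbit.

**Three players.** Take $\phi=4(x-1)^2-1$ and $\gamma=\frac13+2(x-1)^2$. At $(0,\frac13)$ we have $\phi=3$ and $\Lambda=\frac{32}9+\frac{49}9=9$. At $(1,1)$ we have $\phi=-1$ and $\Lambda=\frac19$. So the map exchanges these two points.

At the second point $h=c=0$, and at the first $h=-\frac43$. Hence $J_0-J_1^{-1}$ is lower triangular with diagonal $\kappa\cdot(-\frac43,\frac{16}{81},\frac43)$. In particular, $1$ is not an eigenvalue of $J_1J_0$.

**Four or more players.** Let $\tau=1/(N-1)\le\frac13$ and $\phi=1+x-7x^2+4x^3$, so that
$$\phi(0)=\phi'(0)=1,\qquad \phi(1)=\phi'(1)=-1.$$
Take a cubic $\gamma$ with $\gamma(0)=\gamma(1)=\sqrt{1-\tau}$. The map exchanges $(0,1)$ and $(1,1)$, with $\Lambda=1$ at both points and $h=\tau$, $h=-\tau$ respectively. The derivatives $\gamma'(0),\gamma'(1)$ are still free. Choose them so that $c=\tau+\tau^2$ at the first point and $c=\tau-\tau^2$ at the second.

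The $2\times2$ blocks of $J_0$ and $J_1$ then have determinants $1\pm\kappa^2\tau^3$, and their product has
$$\det=1-\kappa^4\tau^6,\qquad\operatorname{tr}=2-\kappa^2\tau^2(1-\tau^2).$$
Since $0<|\kappa\tau|\le1$ and $\tau^2<1-\tau^2$, we have $0<\det<1$ and $0<\operatorname{tr}<1+\det$. Both eigenvalues therefore lie in the open unit disc. So does the remaining eigenvalue, $1-\kappa^2\tau^2$.

**Persistence.** In both cases, $1$ is not an eigenvalue of the derivative of the second iterate. By Lemma 5.1 and the implicit function theorem, the orbit persists for small $\epsilon>0$, together with this property and, for $N\ge4$, the bound on the eigenvalues.

Fix such an $\epsilon$. Near the orbit, sim-BE is smooth in both the profile and the game operator, so the same conclusions hold on a neighborhood of $R_\epsilon$. By scale invariance, they hold on an open cone $\mathcal O$ containing $R_\epsilon$. The required set of games is
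$$\{R\succ0:\ \eta^{-1}I+R\in\mathcal O\}.$$
It is open, and it contains $k(R_\epsilon+tI)$ for small $t>0$ and large $k$. ∎

By Theorem 3.1, all of these game operators are entangled. With four or more players, an open set of initializations is attracted to a cycle, although the players have identical interests and each of their updates would improve the utility if made alone.

## 6 Conclusion

We studied whether the players of a quantum CIG need to take turns. With a separable game operator they do not, and among bipartite operators the separable ones are exactly those that preserve the Baum–Eagon inequality in parallel with every stably monotone game. With an entangled operator, two players may lose almost all of their utility, but they recover it and approach the set of fixed points. Three or more players may cycle forever.

Two questions remain open. The first is whether the constant $16/27$ in Proposition 3.5 can be raised to $1$, that is, whether every PPT operator is monotone. The second is whether three players can have an attracting cycle, since our three-player construction gives an open set of games but makes no claim of stability.
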